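\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}

\begin{document}
\title{Distinguishing Cause and Effect in Arbitrary Parametric Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The principle of independent conditionals rejects the hypothesis $Y\to X$ when $P(Y)$ and $P(X|Y)$ share information. We study when it can fail to orient a smooth finite-dimensional model with at least one continuous variable. Nothing is assumed about the form of the mechanism, the dimensions of the variables, or the rank with which parameters pass from cause to effect.

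If the parameters vary independently in both directions, then the statistic that carries parameters from the continuous variable to the other one is Gaussian--Wishart on a Euclidean Jordan algebra. Every such law occurs. A real-valued cause can then transmit at most two parameters, and two force a linear Gaussian relation between transformed variables. Outside these exceptions, the wrong direction violates the algorithmic Markov condition by at least $\frac12\log k-O_P(1)$ bits at sample size $k$, and Bayesian model selection finds the true direction almost surely.
\end{abstract}

\section{Introduction}

Conditional independences cannot distinguish $X\to Y$ from $Y\to X$. Most identifiability theorems therefore restrict the form of the mechanism, for instance to linear non-Gaussian models \cite{Shimizu}, additive noise \cite{Hoyer}, or prescribed conditional families \cite{Bodik,Mishra}. The principle of independent conditionals \cite{LD,JS} promises a reason common to all such methods: nature chooses $P({\tt cause})$ and $P({\tt effect}|{\tt cause})$ separately, whereas the factors of the opposite factorization should be related.

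Janzing, Sun and Sch\"olkopf \cite{JSS} made this quantitative for parametric families. They showed that a functional relation between the parameters of the non-causal factors produces algorithmic dependence between samples. They verified such a relation for second order exponential models of one binary and one real variable. This leaves the general question: \emph{in which models does such a relation exist?}

It does not always exist. A bivariate Gaussian has five free parameters in either factorization. For a second example, let $X$ be gamma distributed with known shape $p$ and rate $\theta$, and let $Y$ be Poisson with mean $\eta X$. Then $Y$ is negative binomial with parameter $\eta/(\theta+\eta)$, and $X$ given $Y$ is gamma with shape $p+Y$ and rate $\theta+\eta$. The backward parameters are again free. Since any family of causes can be combined with any family of mechanisms, one might expect such coincidences to be beyond classification. We show that they are rigid as soon as one variable is continuous.

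The same question underlies several other approaches. Zhang, Zhang and Sch\"olkopf \cite{ZZS} infer the direction from the existence of a \emph{cut}, that is, a factorization with freely varying parameters \cite{BN}. They give an identifiable example and note the Gaussian exception. Dhir, Power and van der Wilk \cite{Dhir} show that two Bayesian causal models can agree only if the prior factorizes in both directions; see also \cite{Guo}. Geiger and Heckerman \cite{GH} work with families that factorize in this way for every ordering, and know only the Gaussian and multinomial examples satisfying their assumptions.

The closest mathematical results are the classification of diagonal natural exponential families by Bar-Lev et al.\ \cite{BarLev}, the theory of cuts in such families \cite{BNK}, and the classification of reversible scalar compound autoregressions \cite{DGJ}. They start from an exponential family or an exponential-affine transition law, and the two classifications have one scalar statistic per variable. Here the exponential structure is a conclusion and the statistics have any dimension.

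The main difficulty is that we impose no rank condition. A mechanism may lose parameters of the cause, and the lost directions may change with the parameters. For contingency tables this really happens. Section~\ref{rank} shows that for a continuous variable the transmitted directions always form an exponential family of their own.

\section{Causal inference using independent parameters}

A \emph{model} for $X\to Y$ is a family
\[
p_\omega(x,y)=p_\theta(x)\,p_\eta(y|x),\qquad \omega=(\theta,\eta),
\]
where $\theta$ and $\eta$ range over open subsets of Euclidean spaces. The variables take values in Polish spaces with reference measures of full support. We assume that $p_\theta(x)$, $p_\eta(y|x)$ and $p_\omega(y)$ are positive and smooth in the parameters, and that they and their parameter derivatives are jointly continuous. A \emph{score} is a directional derivative of a log-density with respect to $\omega$. We assume that scores are square integrable and that first derivatives commute with marginalization.

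Let $d_X,d_{Y|X},d_Y,d_{X|Y}$ be the dimensions of the score spaces of the four factors.

\begin{Definition}[defect and transmitted dimension]
The \emph{defect} is
\[
\delta:=d_Y+d_{X|Y}-d_X-d_{Y|X}.
\]
The \emph{transmitted dimension} $r$ is the rank of $\theta\mapsto p_{(\theta,\eta)}(y)$. A parameter is \emph{generic} if $r$ and the four dimensions are constant near it. The model is \emph{reversible} there if $\delta=0$.
\end{Definition}

Generic parameters form an open dense set, which has full measure if the densities are analytic in $\omega$. We always work near a generic parameter. The constant rank theorem, applied to the values of the densities at finitely many points, lets us discard redundant parameters and write
\[
p_\theta(x)\,p_\eta(y|x)=p_\varphi(y)\,p_\zeta(x|y).
\]
Here $\varphi(\omega)\in\R^{d_Y}$ and $\zeta(\omega)\in\R^{d_{X|Y}}$ are submersions, and $(\varphi,\zeta)$ is an immersion. Thus $\delta$ counts the equations that tie $P(Y)$ to $P(X|Y)$. If $\delta=0$, the family is locally also a model for $Y\to X$.

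Let $\cT,U,V$ be the score spaces of $p(x,y)$, $p(x)$, $p(y)$. Then $U=\E[\cT|X]\subset\cT$ and $V=\E[\cT|Y]$. Splitting $t\in\cT$ into $\E[t|Y]$ and $t-\E[t|Y]$ shows
\begin{equation}\label{inv}
\delta=0\iff V\subset\cT .
\end{equation}
In that case $\E[\cdot|Y]:U\to V$ and $\E[\cdot|X]:V\to U$ are adjoint maps of rank $r$.

We call $X$ \emph{diffuse} if $u(X)$ has no atoms for every non-zero $u\in U$. This is our notion of a continuous variable. It holds whenever $X$ has a density on a connected analytic manifold and its scores are analytic in $x$.

To describe the exceptions, let $J$ be a Euclidean Jordan algebra \cite{FK} with trace inner product and open cone $J_+$. Write $\det_i$ for the determinants of its simple ideals. Let $\rho$ be a unital representation of $J$ by symmetric operators on a Euclidean space $F$, and define $Q:F\to J$ by $\langle t,Q(z)\rangle=\frac12\langle z,\rho(t)z\rangle$. Zero-dimensional spaces are allowed. The basic example is the algebra of symmetric matrices with $Q(z)=\frac12zz^T$.

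\begin{Definition}[Gaussian--Wishart law]
A random vector with non-singular covariance is \emph{Gaussian--Wishart} if it is an invertible affine image of
\[
(Z_0,\ Z,\ Q(Z)+W).
\]
Here $Z_0,Z,W$ are independent, $Z_0$ is a standard normal vector, $Z\in F$ is normal with covariance $\rho(\gamma)^{-1}$ for some $\gamma\in J_+$, and $W\in J$ satisfies
\[
\E\, e^{-\langle t,W\rangle}=\prod_i\big({\det}_i(\gamma+t)/{\det}_i\gamma\big)^{-p_i}
\]
for small $t$, with $p_i\ge0$.
\end{Definition}

\begin{Theorem}[reversible models are Gaussian--Wishart]\label{main}
Let a model be reversible at a generic parameter, and let $X$ be diffuse. Let $S=(S_1,\dots,S_r)$ be a basis of $\E[V|X]$.
\begin{enumerate}
\item Locally, the marginals of $X$ obtained by varying $\varphi$ at fixed $\zeta$ are exactly the densities proportional to $p_\theta(x)e^{\alpha\cdot S(x)}$ with small $\alpha\in\R^r$.
\item $S(X)$ is Gaussian--Wishart.
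\end{enumerate}
The same holds with $X$ and $Y$ exchanged. Conversely, every Gaussian--Wishart law is the law of $S(X)$ in some reversible model.
\end{Theorem}

The proof occupies Section~\ref{proof} and Appendix~\ref{exist}. The theorem is empty for $r=0$, and this cannot be avoided: independent variables with arbitrary families, or copula families with known marginals, are reversible.

\section{Identifiability results for special cases}

\subsection{Bounded scores}

\begin{Corollary}\label{bounded}
Let $r\ge1$. If one variable is diffuse and one variable, possibly the same, has bounded scores, then $\delta\ge1$.
\end{Corollary}

\noindent Proof: Suppose $\delta=0$ and, by symmetry, let $X$ be diffuse. The $S_j$ lie both in $U$ and in $\E[V|X]$, so they are bounded. A Gaussian--Wishart vector of positive dimension is unbounded. $\Box$

\medskip
This covers a diffuse variable paired with a finite one, in either causal order, and hence both models of \cite[Theorem 2]{JSS}. It also covers a Cauchy cause with unknown location and scale, and analytic families on a circle or a sphere. In these cases \emph{every} parametric mechanism with $r\ge1$ gives an identifiable direction.

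\subsection{One real-valued variable}

\begin{Corollary}\label{scalar}
Let $X$ be diffuse, with a density on an open interval and continuously differentiable scores. Let $Y$ be arbitrary. If $\delta=0$, then $r\le2$. If $r=1$, then $S(X)$ is normal or gamma up to an affine map. If $r=2$, there are a strictly monotone $h$ and a function $g$ such that $(h(X),g(Y))$ is bivariate normal and $X$ is independent of $Y$ given $g(Y)$.
\end{Corollary}

\noindent Proof: The vector $(Z_0,Z,W)$ is a $C^1$ function of one real variable, so no two of its linear coordinates have a joint density. A simple component of $W$ with $p_i>0$ has as many independent gamma coordinates as its rank. To see this, move $\gamma$ to the unit by an automorphism of the cone and use a Jordan frame. For $r\ge1$, this leaves only a scalar $Z_0$, a scalar $W$, or $(Z,Z^2)$ with scalar $Z$. The mechanism in the last case is determined in Appendix~\ref{mech}. $\Box$

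\subsection{More than two variables}

Consider $\prod_jp_{\theta_j}(x_j|pa_j)$ on a directed acyclic graph, with separate parameters and with our regularity assumptions for all marginals. Call an ordering of the variables \emph{independent} if the score dimensions of its successive conditionals add up to $\dim\cT$. Every causal ordering is independent.

\begin{Corollary}\label{dag}
Suppose that a non-causal ordering is independent on an open set of parameters. Then there are an ancestral set $A$, a node $i\notin A$ with all parents in $A$, and a descendant $j$ of $i$ such that, for every $x_A$, the model for $X_i\to X_j$ given $X_A=x_A$ has defect zero on this set.
\end{Corollary}

\noindent Proof: The scores of the successive conditionals are the martingale differences of the joint score. As in (\ref{inv}), independence therefore means that $\cT$ is invariant under conditional expectation on every initial segment.

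Let $j$ be the first node that precedes one of its parents. The set $A$ of nodes before $j$ is ancestral. Choose an ancestor $i\notin A$ of $j$ with all parents in $A$. Then $p(x_i|x_A)$ depends only on $\theta_i$, and $p(x_j|x_i,x_A)$ does not depend on $\theta_i$, so the pair forms a model. Its scores are $\E[t|X_A,X_i,X_j]-\E[t|X_A]$ with $t\in\cT$. The scores $\E[t|X_A,X_j]-\E[t|X_A]$ of its second marginal lie in $\cT$, so they are scores of the pair. Now apply (\ref{inv}). $\Box$

\medskip
Hence the independent orderings are exactly the causal ones whenever Theorem~\ref{main} excludes each such pair for one value of $x_A$.

\section{Justification by algorithmic information theory}

We use the test of \cite{JSS}. Let ${\bf y}^1$ be $k$ draws from $p_\omega(y)$. Let $({\bf x}^2,{\bf y}^2)$ be $k$ further draws from $\tilde p(y)p_\omega(x|y)$, where $\tilde p$ is a fixed positive density. Under the hypothesis $Y\to X$, the algorithmic Markov condition requires the two samples to be algorithmically independent.

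We assume that both sampling densities are $C^1$ functions of $\omega$ with values in $L^1$. Observations are recorded through finite partitions. Prefix complexity $K$ is taken relative to an oracle for the cell probabilities as functions of $\omega$; no oracle is needed if these are computable. Put $I(s:t|k):=K(s|k)+K(t|k)-K(s,t|k)$.

\begin{Theorem}[a positive defect identifies the direction]\label{info}
\mbox{}
\begin{enumerate}
\item Fix sufficiently fine partitions, and draw $\omega$ uniformly from a sufficiently small rational box around a generic parameter. Then
\[
I({\bf y}^1:{\bf x}^2,{\bf y}^2\,|\,k)=\frac\delta2\log_2k+O_P(1).
\]
\item Draw $\omega$ from any density on the generic parameters with $\delta\ge1$. The resulting prior on joint distributions is singular to every prior, parametric or not, under which $P(Y)$ and $P(X|Y)$ are independent. Bayesian selection between the two priors is almost surely consistent under each.
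\end{enumerate}
\end{Theorem}

Part 1 sharpens \cite[Theorem 1]{JSS} by the standard parameter count of universal coding \cite{Rissanen}.

\medskip
\noindent Proof: 1. Fine enough partitions separate the elements of a finite-dimensional subspace of $L^1$. So the cell probabilities $\pi(\omega)$ for the first sample, the second sample, and the pair have constant ranks $d_Y$, $d_{X|Y}$ and $d_X+d_{Y|X}$ on the box. Let $s$ be one of these three strings, $n$ the corresponding rank, and $\bar P$ the average of $P_\omega$ over the box.

The empirical frequencies are within $O_P(k^{-1/2})$ of $\pi(\omega)$, and relative entropy is comparable to squared distance. The set of $\omega'$ with $|\pi(\omega')-\pi(\omega)|\le\epsilon$ has volume of order $\epsilon^n$. Hence
\[
-\log_2\bar P(s)=-\log_2P_\omega(s)+\tfrac n2\log_2k+O_P(1).
\]
Coding with $\bar P$ gives $K(s|k)\le-\log_2\bar P(s)+O(1)$. By Kraft's inequality, $K(s|k)\le-\log_2\bar P(s)-c$ has probability at most $2^{-c}$. In the mutual information the terms $\log P_\omega$ cancel.

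2. It suffices to treat one chart $(\varphi,\zeta)$, because countably many cover the generic parameters. Restrict the two factors of the competing prior to the families $p_\varphi$ and $p_\zeta$. Remove Lebesgue null sets that carry their singular parts. This removes no mass from our prior, since $\varphi$ and $\zeta$ are submersions. The rest of the model is Lebesgue null in $(\varphi,\zeta)$ because $\delta\ge1$, so it is null for the product.

An infinite sample determines the joint distribution. The two laws of the infinite sample are therefore singular, and consistency follows from martingale convergence. $\Box$

\section{Proof of the classification}\label{proof}

\subsection{From independent parameters to affine couplings}

Fix a generic $\omega_0$ with $\delta=0$. Expectations refer to $\omega_0$ unless stated otherwise. To \emph{tilt} a density by $u$ means to multiply it by $e^u$ and normalize.

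\begin{Lemma}\label{tilt}
There are subspaces $U_0\subset\R+U$ and $V_0\subset\R+V$ that contain the constants, with $\E[V|X]\subset U_0$, such that the following holds for small $u\in U_0$ and $v\in V_0$. The tilts of $p(x)$ by $u$ and of $p(y)$ by $v$ belong to the model, and
\[
\log\E[e^u|Y]\in V_0,\qquad \log\E[e^v|X]\in U_0 .
\]
\end{Lemma}

\noindent Proof: We first work at an arbitrary nearby parameter, with marginal score spaces $U_\theta,V_\varphi$. We claim that a joint score of the form $f(x)+g(y)$ has $f\in\R+U_\theta$. Subtract its orthogonal projection onto $U_\theta+V_\varphi$. The remainder $w=\tilde f(x)+\tilde g(y)$ is a score with $\E[w|X]=\E[w|Y]=0$. Thus
\[
\E\big[w\,(\arctan\tilde f+\arctan\tilde g)\big]=0 .
\]
The integrand is positive wherever $w\neq0$. Hence $w=0$ and $\tilde f$ is constant, as claimed.

Put $g_\varphi:=\log(p_\varphi/p_{\varphi_0})$ and $f_\varphi:=\log\E[e^{g_\varphi}|X]$. Replace the marginal of $Y$ by $p_\varphi$, and then the marginal of $X$ by $p_\theta$. Both steps stay in the model, and they give
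\[
p_\theta(x)\,p_{\eta_0}(y|x)\exp\big(g_\varphi(y)-f_\varphi(x)\big).
\]
By the claim, $\partial_\varphi f_\varphi\in\R+U_\theta$. So the span $U_0$ of the constants and the $f_\varphi$ lies in $\R+U_\theta$ for \emph{every} nearby $\theta$. Differentiating $f_\varphi$ at $\varphi_0$ shows $\E[V|X]\subset U_0$.

For $u\in U_0$ there is consequently a smooth vector field in $\theta$, linear in $u$, along which $\log p_\theta$ has derivative $u$ plus a constant. For small $u$ its time-one flow produces the tilt by $u$. Define $V_0$ symmetrically. A small $v\in V_0$ equals some $g_\varphi$ up to a constant, so $\log\E[e^v|X]\in U_0$. The remaining inclusion is symmetric. $\Box$

\begin{Definition}[affine coupling]
Let $(S,S')$ be an exchangeable pair in $\R^d$. Assume that the law $\mu$ of $S$ has mean $0$, covariance $I$ and exponential moments near $0$, and charges no affine hyperplane. The pair is an \emph{affine coupling} if $B:=\E[S'S^T]$ has eigenvalues in $[0,1)$ and, for small $\alpha$,
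\[
\E[e^{\alpha\cdot S'}|S]=\exp\big(\psi(\alpha)\cdot S+\chi(\alpha)\big)
\]
with analytic $\psi,\chi$. It is \emph{minimal} if the values of $\psi$ span $\R^d$.
\end{Definition}

\begin{Proposition}\label{prop}
In a minimal affine coupling, $B$ is invertible and $S$ is Gaussian--Wishart.
\end{Proposition}

\noindent Proof of Theorem~\ref{main}, given the proposition: Let $X'$ be a conditionally independent copy of $X$ given $Y$, and put $Pu:=\E[u(X')|X]$. On $U$, the operator $P$ is positive semidefinite with range $\E[V|X]$. It has no eigenvalue $1$ there, because $(X,X')$ has a positive density.

By Lemma~\ref{tilt}, the map $u\mapsto\log Pe^u$ sends small elements of $U_0$ into $U_0$. Among the subspaces of $U_0$ that have this property and contain $\R+\E[V|X]$, take one of least dimension, $U_*$. The span of the images of its small elements is another such subspace, so it equals $U_*$. An orthonormal basis of the centered functions in $U_*$, evaluated at $X$ and $X'$, is therefore a minimal affine coupling.

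By the proposition, $P$ is invertible on $U_*$. Hence $U_*=\R+\E[V|X]$, and part 2 follows. The tilts by $\psi(\alpha)\cdot S$ arise by varying $\varphi$, and $\psi$ is a local diffeomorphism. They form an $r$-dimensional family inside the image of a map of constant rank $r$. This proves part 1. $\Box$

\medskip
It remains to prove the proposition. From now on $P$ is the self-adjoint contraction $u\mapsto\E[u(S')|S]$ of $L^2(\mu)$. We write
\[
e_\alpha(z):=e^{\alpha\cdot z},\qquad \kappa(\alpha):=\log\int e_\alpha\,d\mu,\qquad m:=\nabla\kappa .
\]
Let $D$ be the interior of $\{\kappa<\infty\}$, $\mu_s$ the tilt of $\mu$ by $s\cdot z$, $\kappa^*$ the Legendre transform of $\kappa$, and $C$ the closed convex hull of the support of $\mu$. Computing $\E e^{\alpha\cdot S+\beta\cdot S'}$ in two ways gives
\begin{equation}\label{sym}
\kappa(\alpha+\psi(\beta))+\chi(\beta)=\kappa(\beta+\psi(\alpha))+\chi(\alpha).
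\end{equation}
In particular $\psi'(0)=B$, $\E[S'|S]=BS$ and $m(\psi(\alpha))=Bm(\alpha)$.

\subsection{Lines in the convex support}

\begin{Lemma}\label{lines}
If $C$ contains a line, then $S$ has a standard normal coordinate that is independent of the orthogonal coordinates. The latter form a minimal affine coupling.
\end{Lemma}

\noindent Proof: Since $BC\subset C$, the directions of lines in $C$ form a $B$-invariant space. Choose a unit vector $h$ in it with $Bh=\lambda h$. The function $\psi(\alpha)\cdot z+\chi(\alpha)$ is convex in $\alpha$ for almost every $z$, hence for all $z\in C$. Therefore $h\cdot\psi$ is linear, that is, $h\cdot\psi(\alpha)=\lambda h\cdot\alpha$. Minimality gives $\lambda>0$.

Fix a small $\alpha$. Put $s^+:=\alpha+\psi(\psi(s)-\psi(\alpha))$ and $B_\alpha:=\psi'(\alpha)^TB$. The $\alpha$-gradient of (\ref{sym}) and the linearity of $h\cdot\psi$ give
\[
m(s^+)-m(\alpha)=B_\alpha\big(m(s)-m(\alpha)\big),\qquad h\cdot(s^+-\alpha)=\lambda^2h\cdot(s-\alpha).
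\]
Let $G$ be the Hessian of $h\cdot\nabla\kappa^*$ at $m(\alpha)$. Since $\nabla\kappa^*$ inverts $m$, we get $G(B_\alpha x,B_\alpha y)=\lambda^2G(x,y)$. Now $B_\alpha h=\lambda^2h$ and $I-B_\alpha$ is invertible, so $G(\cdot,h)=0$. Thus $\partial_h^2\kappa^*=1$ near $0$, and for $z\perp h$,
\[
\kappa^*(z+\tau h)=\tau^2/2+\tau k_1(z)+k_0(z).
\]

At fixed $z$, the gradient $s(\tau)$ of this expression runs along a straight line, on which $\kappa$ is locally quadratic. The corresponding coordinate is normal under $\mu_{s(0)}$, so the whole line lies in $D$. By analyticity, $m(s(\tau))=z+\tau h$ for all $\tau\in\R$. Hence $\tau k_1''+k_0''$ is a diagonal block of the positive matrix $\kappa''(s(\tau))^{-1}$ for all $\tau$, which forces $k_1''=0$. The normalization of $\mu$ gives $k_1=0$, so $\kappa$ splits as claimed.

Finally, $m\circ\psi=Bm$ yields $\psi(\alpha+\tau h)=\psi(\alpha)+\lambda\tau h$. So $\psi$ preserves $h^\perp$, and its values there span $h^\perp$. $\Box$

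\medskip
By induction we may assume that $C$ contains no line. Call $v$ \emph{coercive} if $v\cdot z$ has compact sublevel sets on $C$. The coercive vectors form a non-empty open cone, and $D-v\subset D$ for each of them.

\subsection{Continuity forces full rank}\label{rank}

For unrestricted tables with three values of $X$ and two values of $Y$, the image of $\psi$ is in general a curved arc that spans $\R^2$. We must exclude this behaviour. The first step uses that zeros of holomorphic functions have integer orders.

\begin{Lemma}\label{ext}
Let $s\in D$, and let $\Pi$ be a contraction of $L^2(\mu_s)$. Suppose that $\Pi e_x=c(x)e_{\pi(x)}$ for small $x$, where $c,\pi$ are analytic, $c(0)=1$ and $\pi(0)=0$. Then $c$ and $\pi$ extend holomorphically to
\[
\Omega_s:=\{x\in\C^d:s+2\re x\in D\}.
\]
The identity persists there, and
\begin{equation}\label{contr}
2\log|c(x)|+\kappa(s+2\re\pi(x))\le\kappa(s+2\re x)\qquad\text{if }c(x)\neq0 .
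\end{equation}
\end{Lemma}

\noindent Proof: The map $x\mapsto\Pi e_x$ is holomorphic from $\Omega_s$ to $L^2$. Its local power series converge absolutely for almost every $z$. They define holomorphic functions $F_z$ on $\Omega_s$ with $F_z=c\,e^{\pi\cdot z}$ near $0$. Choose affinely independent such points $z_0,\dots,z_d$, with barycentric coordinates $l_j(z)$. The identity
\[
dF_z/F_z=\sum_jl_j(z)\,dF_{z_j}/F_{z_j}
\]
holds near $0$, hence on $\Omega_s$. Comparing residues, the order of $F_z$ along any irreducible hypersurface is an affine function of $z$. It is an integer, and $\mu$ charges no hyperplane, so it is constant.

The quotients $F_{z_j}/F_{z_0}$ thus have neither zeros nor poles. Their logarithms on the convex set $\Omega_s$ extend $\pi$, and we put $c=F_{z_0}e^{-\pi\cdot z_0}$. Inequality (\ref{contr}) states $\|\Pi e_x\|\le\|e_x\|$. $\Box$

\begin{Lemma}\label{full}
$B$ is invertible.
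\end{Lemma}

\noindent Proof: We realize the image of $\psi$ as a holomorphic retract of many tubes and deduce that it is flat.

\smallskip
\emph{Step 1: the retractions.} By Lemma~\ref{ext} applied to $P$, equation (\ref{sym}) holds for all $\alpha,\beta\in D/2$. Its mixed derivative is
\[
\kappa''(\alpha+\psi(\beta))\,\psi'(\beta)=\psi'(\alpha)^T\kappa''(\beta+\psi(\alpha)).
\]
So $\psi'$ has constant rank. With $T(\beta):={\rm range}\,\psi'(\beta)$ and $N(\alpha):=\ker\psi'(\alpha)$, we obtain
\begin{equation}\label{orth}
\R^d=T(\beta)\oplus N(\alpha),\qquad\text{orthogonally for }\kappa''(\alpha+\psi(\beta)).
\end{equation}

Fix $\alpha,\beta$ and put $s:=\alpha+\psi(\beta)$. Let $\Sigma$ be the submanifold formed by the points $\psi(\beta')-\psi(\beta)$ with $\beta'$ near $\beta$. It does not depend on $\alpha$. By (\ref{orth}), each small $x$ has a unique small $\pi(x)\in\Sigma$ with $\psi(\alpha+\pi(x))=\psi(\alpha+x)$. The map $\pi$ is an analytic retraction onto $\Sigma$, and $p:=\pi'(0)$ projects onto $T(\beta)$ along $N(\alpha)$.

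Put $c(x):=\exp(\chi(\alpha+x)-\chi(\alpha+\pi(x)))$. By (\ref{sym}), $e_x-c(x)e_{\pi(x)}$ is orthogonal in $L^2(\mu_s)$ to all $e_\sigma$ with $\sigma\in\Sigma$. The orthogonal projection onto their closed span therefore maps $e_x$ to $c(x)e_{\pi(x)}$, and Lemma~\ref{ext} applies to it.

\smallskip
\emph{Step 2: flatness modulo lines in $D$.} Let $L$ be the space of directions of lines in $D$. The vectors $n$ with $\sup_{y\in D}n\cdot y<\infty$ span $L^\perp$. For such $n$, (\ref{contr}) and continuity give
\begin{equation}\label{half}
2\re\, n\cdot\pi(x)\le\sup_{y\in D}n\cdot y-n\cdot s\qquad(x\in\Omega_s).
\end{equation}
Since $L_\C:=L+iL\subset\Omega_s$, Liouville's theorem gives $\pi(L_\C)\subset L_\C$.

Now take a small $\beta$ and $\alpha=-\lambda v$, with $v$ coercive and $\lambda\to\infty$. Then $\Omega_s$ contains a ball around $0$ of radius proportional to $\lambda$, and the right side of (\ref{half}) is $O(\lambda)$. The Borel--Carath\'eodory inequality gives $n\cdot\pi''(0)=O(1/\lambda)$.

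For $u=\psi'(\beta)y$, the curves $\pi(\epsilon u)$ and $\psi(\beta+\epsilon y)-\psi(\beta)$ lie in $\Sigma$ and have the same velocity. Their accelerations thus differ by an element of $T(\beta)$. Letting $\lambda\to\infty$, we conclude
\[
\psi''(\beta)(y,y)\in T(\beta)+L .
\]
So $T(\beta)+L$ is locally constant where its dimension is maximal. By analyticity it contains all values of $\psi$, and by minimality it equals $\R^d$. Using such a $\beta$, we get for every $\alpha$
\begin{equation}\label{NL}
N(\alpha)=(I-p)\big(T(\beta)+L\big)\subset L .
\end{equation}

\smallskip
\emph{Step 3: a bounded entire function.} Fix any $\alpha,\beta$. We show that
\begin{equation}\label{trace}
x\mapsto\tr\big(p\,\pi'(x)|_{L_\C}\big)\quad\text{is constant on }L_\C .
\end{equation}
Put $k(y):=\kappa(s+y)-\kappa(s)-m(s)\cdot y\ge0$. After multiplying $c$ by $e^{m(s)\cdot(\pi(x)-x)}$, inequality (\ref{contr}) reads
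\[
2\log|c(x)|+k(2\re\pi(x))\le k(2\re x).
\]
The symmetric convex bodies $A_R:=\{y\in L:k(\pm y)\le R\}$ exhaust $L$. Fix $x\in L_\C$ with $c(x)\neq0$. Take $R$ so large that $4\re x$ and $2\re\pi(x)$ lie in $A_R$ and $-2\log|c(x)|\le R$.

Let $y\in A_R/4$ and $w:=\pi'(x)y$. Since $\log|c|$ is subharmonic on complex lines, the mean of $k(2\re\pi(x+e^{i\tau}y))$ over $\tau$ is at most $2R$. Jensen's inequality with the weight $1+\cos(\tau-\tau_0)\le2$ gives
\[
k\big(2\re\pi(x)+\re(e^{i\tau_0}w)\big)\le4R\qquad\text{for all }\tau_0 .
\]
By convexity, $\re w$ and $\im w$ lie in $5A_R$. So the real and imaginary parts of $\pi'(x)$ have operator norm at most $20$ for the norm with unit ball $A_R$. The same holds for $p$.

These norms depend on $R$, but the trace does not. The entire function in (\ref{trace}) is therefore bounded by $800\,d$ on a dense set, so it is constant.

\smallskip
\emph{Step 4: flatness.} Write $T=T(\beta)$ and $N=N(\alpha)$, and use the inner product $\kappa''(s)$. For $u\in T$ define $J_u:T\to N$ by $J_ut:=(I-p)\pi''(0)(u,t)$. This is the second fundamental form of $\Sigma$, and $J_ut=J_tu$.

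Put $x_\epsilon:=\pi(\epsilon u)$. The map $p_\epsilon:=\pi'(x_\epsilon)$ projects onto the tangent space of $\Sigma$ at $x_\epsilon$, along $N(\alpha+x_\epsilon)$. Let $t_\epsilon$ and $n_\epsilon$ be smooth sections of these two spaces. By (\ref{orth}),
\[
\kappa''(s+x_\epsilon+x_{\epsilon'})(n_\epsilon,t_{\epsilon'})=0 .
\]
Subtracting the two partial derivatives at $0$ gives $\langle\dot n,t\rangle=\langle n,\dot t\rangle$. Since $(I-p)\dot t=J_ut$, this means $p\dot n=J_u^*n$. It has two consequences. First, $\dot p$ acts as $J_u$ on $T$ and as $-J_u^*$ on $N$. Second, $J_u^*N\subset T\cap L$ by (\ref{NL}).

If $u\in T\cap L$, then $x_\epsilon\in L$, and all $p_\epsilon$ induce the identity on $\R^d/L$. So $\tr(pp_\epsilon)$ is constant by (\ref{trace}). Differentiating $p_\epsilon^2=p_\epsilon$ twice gives
\[
0=\tr(p\ddot p)=-\tr\dot p^2=2\tr J_u^*J_u ,
\]
and hence $J_u=0$. For arbitrary $u\in T$, the symmetry $J_ut=J_tu$ now shows that $J_u$ vanishes on $T\cap L$. Thus $J_uJ_u^*=0$, and again $J_u=0$.

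So $T(\beta)$ is constant. By minimality it is $\R^d$. $\Box$

\subsection{The coupling has a second order generator}

Put $\Gamma:=-\log B$, which is positive definite.

\begin{Lemma}\label{gen}
There is a symmetric matrix $a(z)$, affine in $z$, such that $a(0)=\Gamma$ and
\begin{equation}\label{as}
a(m(s))\,s=\Gamma m(s)\qquad(s\in D).
\end{equation}
For every $v$, the flow of the vector field $a(z)v$ preserves $C$ in both time directions.
\end{Lemma}

\noindent Proof: \emph{Step 1: a functional equation.} As in \cite{Feinsilver}, we expand the likelihood ratio in the mean parameter. Let $\Lambda_y=d\mu_s/d\mu$ for $y=m(s)$, so that $P\Lambda_y=\Lambda_{By}$. In an eigenbasis of $B$, the Taylor coefficients of $y\mapsto\Lambda_y$ are eigenfunctions of $P$ with positive eigenvalues. Their span is dense, by uniqueness of Laplace transforms. Hence $\cG:=-\log P$ is self-adjoint and non-negative, and $\cG\Lambda_y=\partial_{\Gamma y}\Lambda_y$. Equivalently,
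\[
\cG e_\alpha=f(\alpha;\cdot)\,e_\alpha,\qquad f(\alpha;z):=\big(\kappa''(\alpha)^{-1}\Gamma m(\alpha)\big)\cdot(z-m(\alpha)).
\]
Symmetry of $\cG$ says that $(g,\tilde g)=(f,f)$ solves
\[
g(\alpha;m(\alpha+\beta))=\tilde g(\beta;m(\alpha+\beta)).
\]

Consider all solutions that are analytic near $0$ in the first argument and affine in the second. The equation and its $\beta$-gradient at $\beta=0$ determine $g$ from the value and first derivatives of $\tilde g$ at $0$. So the solution space has finite dimension. It is closed under $(g,\tilde g)\mapsto(\partial_jg,-\partial_j\tilde g)$. Therefore $f$ is an exponential polynomial,
\[
f(\alpha;z)=\sum_\lambda f^\lambda(\alpha;z)\,e^{\lambda\cdot\alpha},
\]
with finitely many $\lambda\in\C^d$ and with $f^\lambda$ polynomial in $\alpha$. Analytic continuation gives
\begin{equation}\label{even}
f(\alpha;m(s))=f(s-\alpha;m(s))\qquad(\alpha\in\C^d,\ s\in D).
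\end{equation}
Tested against the domain of $\cG$, the identity $\cG e_\alpha=f(\alpha;\cdot)e_\alpha$ also continues to $\Omega_0$. Since $\cG\ge0$,
\begin{equation}\label{pos}
f(s/2+iv;m(s))\ge0\qquad(s\in D,\ v\in\R^d).
\end{equation}

By (\ref{even}), $\nabla_\alpha f(s/2;m(s))=0$. This is a linear system for $m(s)$ whose matrix at $s=0$ is $\Gamma$. So $m$ extends meromorphically along every line through $0$. The Laplace transform of a positive measure is singular at a finite endpoint of its interval of convergence (Landau's theorem). The derivative of $\kappa$ along the line thus has a pole there, and $\kappa\to\infty$. Hence $\{\kappa<\infty\}$ is open. It follows that $m$ is a diffeomorphism from $D$ onto the interior $C^\circ$, with inverse $\nabla\kappa^*$ \cite[Chapter 9]{BN}. Since supporting hyperplanes have no mass, $\kappa^*=\infty$ outside $C^\circ$.

\smallskip
\emph{Step 2: $f$ is a polynomial.} Suppose $f^\lambda\neq0$ for some $\lambda\neq0$. Compare the terms with $e^{\lambda\cdot\alpha}$ in (\ref{even}), and take a non-zero coefficient of top degree in $\alpha$. We obtain non-zero complex affine functions $\ell_\pm$ with
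\begin{equation}\label{shift}
\int\ell_+e_s\,d\mu=e^{-\lambda\cdot s}\int\ell_-e_s\,d\mu\qquad(s\in D).
\end{equation}
If $\lambda$ is real, the measures $\ell_\pm\mu$ differ by a translation by $\lambda$. Both have the same support as $\mu$. Then $C$ contains a line, which we have excluded.

Otherwise choose a coercive $v$ with $\im\lambda\cdot v\neq0$, and an $s$ at which the integrals do not vanish. Replace $s$ by $s-\tau v$ and multiply by $\exp(\tau\min_Cv\cdot z)$. Both integrals become bounded holomorphic functions on $\re\tau>0$, not identically zero. The logarithms of their moduli at $\tau=it$ are then integrable against $dt/(1+t^2)$. By (\ref{shift}), their difference is a non-constant affine function of $t$, a contradiction.

So $f$ is a polynomial, and $m$ is rational along lines through $0$.

\smallskip
\emph{Step 3: affine flows.} Let $q$ be the degree of $f$ in $\alpha$, and let $f_j$ be the homogeneous parts. We have $f_1(\alpha;z)=\Gamma\alpha\cdot z$ and $f_2(\alpha;0)=-\alpha\cdot\Gamma\alpha$, so $q\ge2$. By (\ref{even}), $q$ is even. With $\varepsilon:=(-1)^{q/2}$, define
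\[
\ell_v:=\varepsilon f_q(v;\cdot),\qquad \xi_v:=\frac\varepsilon q\nabla_\alpha f_q(v;\cdot),\qquad g_v:=-\frac{2\varepsilon}qf_{q-1}(v;\cdot).
\]
All three are affine in $z$, and $v\cdot\xi_v=\ell_v$. The leading term of (\ref{pos}) gives $\ell_v\ge0$ on $C$.

By (\ref{even}), all derivatives of odd order of $f(\cdot;m(s))$ vanish at $s/2$. For $\partial_v^{q-1}$ this says
\begin{equation}\label{flow}
\xi_v\cdot\nabla\kappa^*=g_v\qquad\text{on }C^\circ .
\end{equation}
So $\kappa^*$ stays bounded for bounded times along the flow of $\xi_v$. Since $\kappa^*$ is lower semicontinuous and infinite outside $C^\circ$, the flow preserves $C^\circ$ and $C$.

\smallskip
\emph{Step 4: $q=2$.} Suppose $q\ge4$. Choose a coercive $v$ such that $\ell_v\neq0$ and $v\cdot z$ has a unique minimizer $z_0$ on $C$. Almost every coercive $v$ qualifies. Then $m(-\sigma v)\to z_0$ as $\sigma\to\infty$.

The polynomial $t\mapsto f(tv;m(-\sigma v))=\sum_j c_jt^j$ has bounded coefficients. Its derivatives of orders $q-1$ and $q-3$ vanish at $t=-\sigma/2$:
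\[
q!\,c_qt+(q-1)!\,c_{q-1}=0,\qquad \tfrac16q!\,c_qt^3+\tfrac12(q-1)!\,c_{q-1}t^2=O(\sigma).
\]
Hence $c_{q-1}=O(1/\sigma)$, which means $g_v(z_0)=0$.

Let $\phi_t$, $t\ge0$, be the flow of $-\xi_v$. It does not increase $v\cdot z$ on $C$. So it fixes $z_0$ and preserves a compact set with interior, and its linear parts are uniformly bounded. By (\ref{flow}), there is a constant $c$ with
\begin{equation}\label{upper}
\kappa^*(\phi_tz)\le\kappa^*(z)+c\,t\,|z-z_0|\qquad(z\in C^\circ).
\end{equation}

On the other hand, $\ell_v(\phi_tz)=-\frac d{dt}v\cdot\phi_tz$ is a non-negative integrable exponential polynomial in $t$. Its exponents belong to a fixed finite set. So it is $O(e^{-c_1t})$, with $c_1>0$ independent of $z$. The function $k(\tau):=\log\int e^{-\tau\ell_v}d\mu$ has a rational derivative and tends to $-\infty$. Thus $k(\tau)\le-c_2\log\tau+O(1)$ with $c_2>0$. Taking $\tau=e^{c_1t}$ gives
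\[
\kappa^*(\phi_tz)\ge-\tau\ell_v(\phi_tz)-k(\tau)\ge c_1c_2t-O(1).
\]
This contradicts (\ref{upper}) for $z$ near $z_0$.

Hence $q=2$. Write $f_2(\alpha;z)=-\alpha\cdot a(z)\alpha$. Then $\xi_v=a(z)v$, and (\ref{flow}) is (\ref{as}). $\Box$

\subsection{The Jordan algebra}

Let $\cA$ be the space of affine functions on $\R^d$, with the commutative product
\[
u\circ w:=\nabla u\cdot a(z)\nabla w .
\]
Powers refer to this product, and $M_u$ denotes multiplication by $u$. Constants multiply everything to zero. Since $a(0)$ is positive definite, a sum of squares vanishes only if all the squared elements are constant.

Jordan algebras also appear in Casalis' characterization of Wishart families \cite{Casalis} and in the theory of affine diffusions \cite{CKMT}. The next proof adapts the classical fact that tube domains over proper cones have no cubic infinitesimal automorphisms \cite{KMO}.

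\begin{Lemma}\label{jordan}
$\cA$ is a Jordan algebra.
\end{Lemma}

\noindent Proof: The functions in $\cA$ that are non-negative on $C$ form a cone with interior and without lines. By Lemma~\ref{gen}, every $e^{tM_u}$ preserves it. Let $\Psi$ be the logarithm of its characteristic function \cite[Section I.3]{FK}. Then $\Psi''$ is positive definite, and $\Psi(gy)=\Psi(y)-\log|\det g|$ for automorphisms $g$ of the cone. Hence $\Psi'(y)(u\circ y)=-\tr M_u$.

Consider pairs $(A,\nu)$ of a polynomial vector field and a polynomial on $\cA$ such that
\begin{equation}\label{kill}
\Psi'(w-w')\big(A(w)-A(w')\big)=\nu(w)+\nu(w')
\end{equation}
whenever $w-w'$ is in the open cone. The left side is the derivative of $\Psi(w-w')$ along $A$ acting on both arguments. So two such pairs give a third one, $([A,\tilde A],\partial_A\tilde\nu-\partial_{\tilde A}\nu)$.

The fields $u\circ w$ and $w^2$ satisfy (\ref{kill}), with $\nu$ constant and linear, respectively. Their bracket is $2w\circ(u\circ w)-u\circ w^2$. A further bracket with $w^2$ gives, up to a factor,
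\[
A(w)=w^2\circ(u\circ w)+2w\circ(u\circ w^2)-u\circ w^3-2w\circ(w\circ(u\circ w)),
\]
with $\nu$ homogeneous of degree two.

Inserting $(y,0)$ and $(2y,y)$ in (\ref{kill}) gives $\Psi'(y)A(y)=\nu(y)$ and $7\Psi'(y)A(y)=5\nu(y)$. So both sides vanish. Inserting $(x+y,x)$ and differentiating at $x=0$ gives $\Psi'(y)A'(y)=0$. The derivative of $\Psi'(y)A(y)=0$ now yields $\Psi''(y)A(y)=0$, so $A=0$.

For $u=w$ this says $w^2\circ w^2=w\circ w^3$. Its linearization is
\[
4w^2\circ(u\circ w)-w\circ(u\circ w^2)-u\circ w^3-2w\circ(w\circ(u\circ w))=0 .
\]
Subtracting $A(w)=0$ leaves the Jordan identity $w^2\circ(u\circ w)=w\circ(u\circ w^2)$. $\Box$

\medskip
\noindent Proof of Proposition~\ref{prop}: We use the following facts about finite-dimensional real Jordan algebras \cite{Jacobson}. Lifting the unit of the semisimple quotient gives an idempotent $e$. The algebra splits into the eigenspaces $\cA_1,\cA_{1/2},\cA_0$ of $M_e$, and $\cA_{1/2}\oplus\cA_0$ consists of nilpotent elements. The space $\cA_1$ is a subalgebra, $\cA_1\circ\cA_0=0$, and $t\mapsto2M_t$ is a unital representation of $\cA_1$ on $\cA_{1/2}$. For $t\in\cA_1$ and $b,b'\in\cA_{1/2}$, the products $(t\circ b)\circ b'$ and $(t\circ b')\circ b$ have the same component in $\cA_0$.

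If $w^n=0$, then $w^{\lceil n/2\rceil}$ has square zero, so it is constant and $w^{\lceil n/2\rceil+1}=0$. By iteration, a nilpotent $w$ has $w^3=0$ and constant $w^2$. By polarization, products within $\cA_{1/2}\oplus\cA_0$ are constant. For $w\in\cA_0$ the field $a(z)\nabla w$ is therefore constant. It preserves $C$, so it vanishes. Thus $\cA_0$ consists of the constants.

It follows that $J:=\cA_1$ is formally real, hence Euclidean. On $F:=\cA_{1/2}$, the formula $b\circ b'=\frac12\langle b,b'\rangle$ defines an inner product for which $\rho(t):=2M_t$ is symmetric.

It remains to solve (\ref{as}). For $h\in\cA$, let $\Gamma h$ denote the function $z\mapsto\Gamma\nabla h\cdot z$. Since $M_e$ is invertible on $J\oplus F$, there is $H=\gamma+b_0\in J\oplus F$ such that $\Gamma e-H\circ e$ is constant. Put $\Delta h:=\Gamma h-H\circ h$, with components $\Delta_J,\Delta_F,\Delta_0$. Near $(\gamma,b_0)$ define
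\[
\Phi(t,b):=\log\int e^{H-t-b}\,d\mu .
\]
Equation (\ref{as}) says that $(t+b)\circ h+\Delta h$ has mean zero under the tilt by $H-t-b$. In terms of the partial differentials $\Phi_t,\Phi_b$,
\begin{align}
\Phi_t(t\circ h)+\tfrac12\Phi_b(\rho(h)b)+\Phi_t(\Delta_Jh)+\Phi_b(\Delta_Fh)&=\Delta_0h&&(h\in J),\label{eJ}\\
\tfrac12\Phi_b(\rho(t)h)-\tfrac12\langle b,h\rangle+\Phi_t(\Delta_Jh)+\Phi_b(\Delta_Fh)&=\Delta_0h&&(h\in F).\label{eF}
\end{align}

The case $h=e$ gives $\Phi(\lambda^2t,\lambda b)=\Phi(t,b)+2\Delta_0e\log\lambda$ for $\lambda$ near $1$. So $\Phi_t$ and $\Phi_b$ scale like $\lambda^{-2}$ and $\lambda^{-1}$, and we may separate powers of $\lambda$ in both equations. This gives $\Phi_t(\Delta_Jh)=\Phi_b(\Delta_Fh)=0$ identically. By strict convexity, $\Delta_J=\Delta_F=0$.

Thus $M_H$ agrees with $\Gamma$ modulo constants. On the quotient $J$, the operator $M_\gamma$ therefore has positive eigenvalues, so $\gamma\in J_+$. The part of (\ref{eF}) of degree one gives
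\[
\Phi(t,b)=\tfrac12\langle b,\rho(t)^{-1}b\rangle+\Phi_0(t).
\]
Equation (\ref{eJ}) then reduces to $\Phi_0'(t)(t\circ h)=\Delta_0h$.

Consequently, commutators of the linear fields $M_h$ annihilate $\Phi_0$. Since $[M_h,M_{h'}]$ is a derivation, its commutator with $M_{h''}$ is multiplication by $h\circ(h'\circ h'')-h'\circ(h\circ h'')$. So $\Delta_0$ vanishes on these elements. It is therefore a multiple of the trace on each simple ideal \cite[Proposition III.4.1]{FK}. As $M_t$ is invertible, $\Phi_0$ is a linear combination of the $\log\det_it$ plus a constant.

Now compare with a normal vector $\tilde Z$ of density proportional to $e^{-\langle\gamma,Q(z)\rangle-\langle b_0,z\rangle}$. Let $(S_J,Z)$ be the coordinates of $S$ defined by $J$ and $F$. The determinant of $\rho(t)$ is a product of powers of the $\det_it$ \cite[Section IV.4]{FK}. Hence, for small $t,b$ and some real $p_i$,
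\[
\E\,e^{-\langle t,S_J\rangle-\langle b,Z\rangle}=\E\,e^{-\langle t,Q(\tilde Z)\rangle-\langle b,\tilde Z\rangle}\,\prod_i\big({\det}_i(\gamma+t)/{\det}_i\gamma\big)^{-p_i}.
\]
By uniqueness of Laplace transforms in $b$, the vector $Z$ has the law of $\tilde Z$, and the product is the conditional Laplace transform of $W:=S_J-Q(Z)$ given $Z$. So $W$ is independent of $Z$. Log-convexity gives $p_i\ge0$. The coordinates removed in Lemma~\ref{lines} supply $Z_0$. $\Box$

\section{Discussion and relations to independence-based causal inference}

Within a given model, faithfulness fails only for exceptional parameters. The asymmetry between a causal and a non-causal factorization can fail for \emph{all} parameters of a model, so genericity alone does not justify it. Theorem~\ref{main} supplies the missing argument. Once a parameter is transmitted and one variable is diffuse, such a failure requires a Gaussian--Wishart statistic. In particular, the argument of \cite{JSS} does not depend on the maximum entropy form of their conditionals.

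The result has three limits. It does not classify pairs of discrete variables, for which part 1 of Theorem~\ref{main} is false. It determines the possible laws of the transmitted statistic, but describes the mechanism only in the last case of Corollary~\ref{scalar}. Finally, Theorem~\ref{info} concerns randomly chosen parameters. It does not say that every single joint distribution has a preferred direction.

\section{Appendix}

\subsection{Every Gaussian--Wishart law occurs}\label{exist}

We extend Kibble's bivariate gamma law \cite{Kibble}. The resulting conditionals are non-central Wishart laws, compare \cite{CKMT}. Let $R$ be the tilted and rescaled law of $W$ with $\int e^{-\langle t,w\rangle}R(dw)=\prod_i(\det_it)^{-p_i}$.

Suppose first that $J$ is simple. By \cite[Chapter XI]{FK}, $e^{\langle w,w'\rangle}=\sum_{\bf n}K_{\bf n}(w,w')$, where the $K_{\bf n}$ are symmetric polynomial kernels, positive on $J_+\times J_+$. They satisfy
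\[
\int K_{\bf n}(w,w')\,e^{-\langle t,w'\rangle}R(dw')=(p)_{\bf n}(\det t)^{-p}K_{\bf n}(w,t^{-1}),
\]
where $(p)_{\bf n}$ is the generalized Pochhammer symbol; singular $p$ are covered by analytic continuation. The formula shows that $(p)_{\bf n}\ge0$, and that $K_{\bf n}(w,\cdot)=0$ for $w$ in the support of $R$ if $(p)_{\bf n}=0$. Put
\[
I(w,w'):=\sum_{(p)_{\bf n}>0}K_{\bf n}(w,w')/(p)_{\bf n}.
\]
The positive denominators are bounded below, so $I$ is continuous, and $I\ge1$. On the support of $R$,
\[
\int I(w,w')\,e^{-\langle t,w'\rangle}R(dw')=(\det t)^{-p}e^{\langle t^{-1},w\rangle}.
\]
For general $J$, take the product over the simple ideals.

Let $X=(z_0,z,w)$, with reference measure $dz_0\,dz\,R(dw)$, and let $S=(z_0,z,Q(z)+w)$. Let $Y$ and $S'$ be primed copies. Consider the densities proportional to
\[
I(w,w')\exp\big(z_0\cdot z_0'-|z_0|^2-|z_0'|^2+\langle z,z'\rangle-\langle\alpha,S\rangle-\langle\alpha',S'\rangle\big),
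\]
where $\alpha=(c,b,t)$, $\alpha'=(c',b',t')$, and $t'$ and $t-t'^{-1}$ lie in $J_+$. The conditional of $Y$ depends only on $\alpha'$. Integrating out $Y$ gives a density proportional to $\exp(-\frac34|z_0|^2-\langle\theta,S\rangle)$, with
\[
\theta=\alpha+\big(c'/2,\ \rho(t')^{-1}b',\ -t'^{-1}\big).
\]
So $\theta$ and $\alpha'$ vary independently, and by symmetry the model is reversible. The last summand is a local diffeomorphism of $\alpha'$, so $r=\dim S$. A suitable $\theta$ and a rescaling of $z_0$ give the prescribed law, up to an affine map. $\Box$

\subsection{The mechanism for $r=2$}\label{mech}

Here $\R+\E[V|X]$ is spanned by $1,Z,Z^2$, where $Z=h(X)$ is standard normal. A zero of $h'$ would make the density of $Z$ unbounded, so $h$ is strictly monotone.

Put $g:=\E[Z|Y]$ and $c:=\E g^2>0$. Derivatives of $\log\E[e^{\alpha\cdot S}|Y]$ show that $g$, $\E[Z^2|Y]$ and ${\rm Var}(Z|Y)$ lie in the space $V_0$ of Lemma~\ref{tilt}. Hence $g^2\in V_0$. By part 1 of Theorem~\ref{main},
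\[
k(\beta,\tau):=\log\E[e^{\beta g+\tau g^2}|X]
\]
is a polynomial of degree at most two in $Z$. It satisfies $k_\tau=k_{\beta\beta}+k_\beta^2$, so $k_\beta$ is affine in $Z$. The variance $k_{\beta\beta}$ is then affine in $Z$ and non-negative, so it does not depend on $Z$. Thus
\[
k_\beta=A(\tau)Z+l(\beta,\tau),\qquad A(0)=c .
\]
Differentiating the equation for $k$ in $\beta$ and comparing coefficients of $Z$ gives $A'=2Al_\beta$. So $l_\beta(\beta,0)$ is constant. Given $Z$, the variable $g$ is therefore normal with affine mean and constant variance. Hence $(Z,g)$ is bivariate normal with correlation $\sqrt c$.

The same computation applies with $Z':=h(X')$ in place of $g$. It shows that $(Z,Z')$ is bivariate normal with correlation $c$. For the normalized Hermite polynomials $H_n$ we obtain
\[
\big\|\E[H_n(Z)|Y]\big\|^2=\E[H_n(Z)H_n(Z')]=c^n=\big\|\E[H_n(Z)|g]\big\|^2 .
\]
So the two conditional expectations agree for every $n$, and $X$ is independent of $Y$ given $g$. $\Box$

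\end{document}
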